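# The Price of Stability in Coactive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A coactive learner improves its predictions from the small corrections that users make to them. Raman et al. (2013) observed that such learners can oscillate, proposed perturbation as a remedy, and bounded the regret of the perturbed learner. We determine how good a bound of that form can be when stability must also be guaranteed. We measure instability by *churn*, the expected number of times the answer to a random query changes during $T$ rounds.

For i.i.d. contexts, a stationary user, a known horizon and a churn budget $C\ge 2\log_2T$, the best dimension-free additive term in the regret bound is $\Theta(T^{-1/2}+(CT)^{-1/3})$. If the user is $\alpha$-informative without slack and $\alpha$ is known, the minimax average regret is $\Theta(\min\{1,(\alpha^2T)^{-1/2}+(\alpha^3CT)^{-1/2}\})$. The lower bounds hold for all learners. They use a deterministic user, high dimension and exponentially many objects. The upper bounds come from a perceptron that learns on a small pilot share of the traffic.

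## 1. Introduction

A search engine that learns from its users should improve its rankings, and it should avoid reshuffling them constantly. Coactive Learning (Shivaswamy & Joachims, 2012) formalizes the first goal. The system presents an object, and the user returns a somewhat better one, closing a fraction $\alpha$ of the gap to the optimum up to a slack $\xi_t$.

Raman et al. (2013) drew attention to the second goal. On a live search engine, they compared the results that two nearby iterates of the Preference Perceptron gave for the same queries, and found little overlap. Their Perturbed Preference Perceptron did much better in this test. Its guarantee has the form

$$\text{average regret}\ \le\ \frac{\text{average slack}+\varepsilon}{\alpha},$$

where $\varepsilon$ can be as small as $O(T^{-1/2})$. This guarantee does not limit how often predictions change.

We ask how small $\varepsilon$ can be if a random query may change its answer only $C$ times in expectation. For i.i.d. contexts and a known horizon, in the worst case over dimensions and object sets, the answers are as follows.

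| Setting | Best $\varepsilon$ |
|---|---|
| Previous bound, from batch updates, $1\le C\le T$ | $O(C^{-1/2})$ |
| Users who may change over time, slack of either sign, $C\ge1$ | $\Theta(T^{-1/2}+1/C)$ |
| Stationary users, $C\ge2\log_2T$ | $\Theta(T^{-1/2}+(CT)^{-1/3})$ |

The last line is our main result. Keeping the rate $T^{-1/2}$ takes churn of order $\sqrt T$, whatever perturbation or update rule is used. Logarithmic churn still permits the rate $T^{-1/3}$. Reaching that rate requires many small policy changes: a learner that redeploys only $O(\log T)$ times has $\varepsilon=\Omega(1/\log T)$.

## 2. Related Work

Shivaswamy & Joachims (2012) prove an $\Omega(T^{-1/2})$ lower bound for $\alpha=1$ and adversarial contexts. They also show that updating every $k$ rounds gives $\varepsilon=2\sqrt{k/T}$. This is the first line of the table, and it is the best earlier guarantee under a churn budget that we know of. Online inverse optimization gives dimension-dependent bounds when the feedback is the optimal object (Gollapudi et al., 2021; Sakaue, 2026; Gupta et al., 2026). Our concern is feedback that depends on what was presented, together with a limit on churn.

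Churn was studied for supervised retraining by Milani Fard et al. (2016). Switching budgets are well understood for adversarial losses (Altschuler & Talwar, 2018; Sherman & Koren, 2021). Under a churn budget, a change that affects a small share of the traffic is correspondingly cheap, so the learner must choose both the number and the size of its changes.

Our algorithm combines the structured perceptron (Collins, 2002), feature matching by mixtures of policies (Abbeel & Ng, 2004), and the telescoping argument for expected fixed points (Zhang et al., 2024). Farina & Perdomo (2026) use mixtures of iterates to obtain a different kind of stability, in performative prediction.

Our lower bound hides a chain of directions that must be found in order, as in parallel and stochastic optimization (Nemirovski, 1994; Arjevani et al., 2019). In coactive learning the feedback must itself be a feasible, better object, so we cannot simply add noise to it. We obtain the noise by quantizing with a random Gaussian codebook (Shannon, 1959). The analysis transfers exponentially unlikely events from a planted model, in the manner of Achlioptas & Coja-Oghlan (2008).

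## 3. Coactive Learning with a Churn Budget

Contexts $x_1,\dots,x_T$ are i.i.d. Each comes with an independent *seed* $u_t$, uniform on $[0,1]^2$, which supplies the randomness for any perturbation. One can think of the seed as a hash of the user's identity. Before round $t$ the learner chooses a policy $\pi_t$, and it presents $y_t=\pi_t(x_t,u_t)$ from a finite set $\mathcal Y$. The user returns $\bar y_t\in\mathcal Y$. Except in Section 7.3, the user is *stationary*: the law of $\bar y_t$ depends only on $(x_t,y_t)$. The learner knows $T$.

Utility is $U(x,y)=w_*^\top\phi(x,y)$, with $\phi$ known and $w_*$ unknown. We normalize so that $\|\phi(x,y)\|\le1$ and $\|w_*\|\le1$. An *environment* consists of the context distribution, $\phi$, $w_*$ and the user. With $y_t^*$ a maximizer of $U(x_t,\cdot)$, the regret is

$$REG_T=\frac1T\sum_{t=1}^T\big(U(x_t,y_t^*)-U(x_t,y_t)\big).$$

For $\alpha\in(0,1]$, *slacks* are real numbers $\xi_t$ such that

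$$\mathbf E[U(x_t,\bar y_t)-U(x_t,y_t)]\ \ge\ \alpha\,\mathbf E[U(x_t,y_t^*)-U(x_t,y_t)]-\xi_t.\tag{1}$$

Only the lower bound in Section 7.3 needs negative slacks. The user is *$\alpha$-informative* if (1) holds with zero slack for every fixed context and presented object.

A learner has **residual** $\varepsilon$ if, in every environment and for all $\alpha$ and $\xi_t$ satisfying (1),

$$\mathbf E[REG_T]\le\frac1{\alpha T}\sum_{t=1}^T\xi_t+\frac{\varepsilon}{\alpha}.\tag{2}$$

Its **churn** is

$$CH_T=\sum_{t=1}^{T-1}\Pr_{x,u}\big[\pi_{t+1}(x,u)\ne\pi_t(x,u)\big],$$

where $(x,u)$ is a fresh context and seed. This formalizes the test of Raman et al. Both policies receive the same seed, so a fixed perturbation costs no churn. The learner is **$C$-stable** if $\mathbf E[CH_T]\le C$ in every environment.

## 4. The Churn Problem

### 4.1. Churn: The Existing Guarantee

The Perturbed Preference Perceptron presents a perturbation $y_t$ of $\arg\max_y w_t^\top\phi(x_t,y)$. It then adds $\phi(x_t,\bar y_t)-\phi(x_t,y_t)$ to $w_t$.

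**Theorem 1** (Raman et al., 2013, Theorem 2). *If the average affirmativeness $\frac1T\sum_t\mathbf E[w_t^\top(\phi(x_t,\bar y_t)-\phi(x_t,y_t))]$ is at most $\Delta$, then the Perturbed Preference Perceptron satisfies (2) with $\varepsilon=\sqrt{(4+2\Delta)/T}$.*

### 4.2. Churn: A Small Example

Perturbation can itself cause churn. Consider 3PR, the ranking version of this algorithm, with a fixed swap probability $p>0$ and position discounts $\gamma_1>\gamma_2>\gamma_3$. Take one query and three documents with indicator features, and break ties by index. The user always clicks $d_1$ and nothing else.

Document $d_1$ stays first in the unperturbed ranking. With probability $p/2$ it is swapped with the runner-up. The click then lowers the runner-up's weight by $\gamma_1-\gamma_2$, which reverses the order of $d_2$ and $d_3$. No other updates occur, so $\mathbf E[CH_T]=p(T-1)/2$.

## 5. Learning within a Churn Budget

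### 5.1. Staged Preference Perceptron

Suppose we freeze a policy for one stage and train a perceptron to imitate the user's corrections. The uniform mixture of that perceptron's iterates has roughly the utility of the corrections, and it becomes the next policy. The user's gains then telescope across stages. The perceptron is kept from one stage to the next, so its imitation error is paid only once.

To save churn, we run this process on a pilot share of the traffic. The remaining traffic receives an average of earlier pilot policies.

We identify a vector $w$ with the policy $x\mapsto\arg\max_yw^\top\phi(x,y)$. Write the seed as $u=(u',u'')$. The coordinate $u'$ decides membership in the pilot, and $u''$ selects the component of a mixture. Epoch $j=0,1,\dots$ consists of $m$ stages of $2^j$ rounds each. Let $J$ be the epoch containing round $T$, at which the algorithm stops.

**Algorithm 1** Staged Preference Perceptron, with parameters $m$ and $C$.

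- Let $\mu_0$ be the policy of the zero vector.
- **For** $j=0,\dots,J$:
  - Set $w\leftarrow0$, $\ \nu_1\leftarrow\mu_j$ and $\rho_j\leftarrow\min\{1,\frac{C}{8m}2^{-(J-j)/2}\}$.
  - **For** stage $k=1,\dots,m$:
    - In each of its $2^j$ rounds, record the current $w$ and observe $(x_t,u_t)$.
      - If $u_t'>\rho_j$, present the prediction of $\mu_j$.
      - Otherwise present the prediction of $\nu_k$ and obtain $\bar y_t$. Compute $\hat y_t=\arg\max_yw^\top\phi(x_t,y)$ and update $w\leftarrow w+\phi(x_t,\bar y_t)-\phi(x_t,\hat y_t)$.
    - Let $\nu_{k+1}$ be the uniform mixture of the $2^j$ vectors recorded in this stage.
  - Let $\mu_{j+1}$ be the uniform mixture of $\nu_1,\dots,\nu_m$.

The update subtracts the features of the internal prediction $\hat y_t$, whereas the Perturbed Preference Perceptron subtracts those of the presented object. Each round needs at most two argmax computations.

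### 5.2. Regret Analysis

**Theorem 2.** *Let $T\ge2$ and $C\ge2\log_2T$, and let $m\le\sqrt T$ be a positive integer. Algorithm 1 always has $CH_T\le C$. For i.i.d. contexts and a stationary user, it has residual*

$$\frac{32}{\sqrt T}+153\sqrt{\frac m{CT}}+\frac{24}m.$$

*If in addition the user is $\alpha$-informative and $m\ge4/\alpha$, then*

$$\mathbf E[REG_T]\le\frac1\alpha\left(\frac{74}{\sqrt T}+306\sqrt{\frac m{CT}}\right).$$

The proofs are in the supplementary material below. More stages reduce the telescoping error $1/m$, but they force a smaller pilot and so give fewer training examples. The two effects balance at $m=(CT)^{1/3}$.

## 6. A Lower Bound for All Learners

No other design improves this balance.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all $T\ge1$, $C\ge0$ and $\alpha\in(0,1]$, and every $C$-stable learner, there is an environment with i.i.d. contexts and a deterministic, stationary, $\alpha$-informative user in which*

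$$\mathbf E[REG_T]\ge c\min\left\{1,\ \frac1{\alpha\sqrt T}+\frac1{\sqrt{\alpha^3(1+C)T}}\right\}.$$

*This holds even if the learner knows $\alpha$ and the context distribution. The dimension and $|\mathcal Y|$ depend on $T$, $C$ and $\alpha$.*

The user in the proof has a ladder of $m\approx1/\alpha$ increasingly accurate utility models. She answers with the best object under a model just above the quality of what she was shown. The learner needs $m$ answers from one rung before it can elicit the next.

Climbing the ladder in $T$ rounds therefore requires sending about an $m^2/T$ share of the traffic to a typical rung. Summed over the rungs, this is churn of order $m^3/T$. Using several independent ladders gives the bound for every $\alpha$.

**Corollary 4.** *Let contexts be i.i.d., users stationary, $T\ge2$ and $C\ge2\log_2T$.*

*(a) The least residual of a $C$-stable learner is $\Theta\big(T^{-1/2}+(CT)^{-1/3}\big)$.*

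*(b) For known $\alpha$, the minimax expected regret of $C$-stable learners against $\alpha$-informative users is $\Theta\big(\min\{1,(\alpha^2T)^{-1/2}+(\alpha^3CT)^{-1/2}\}\big)$.*

Part (b) shows that the price of stability depends on the strength of the feedback. Stability costs only a constant factor once $C\ge1/\alpha$. A smaller budget multiplies the regret by $\Theta(1/\sqrt{\alpha C})$, until the regret is constant.

## 7. Consequences and Extensions

### 7.1. Can a Better Perturbation Strategy Help?

Combining Theorems 1 and 3 limits every strategy for the general algorithm, including dynamic ones.

**Corollary 5.** *Suppose a perturbation strategy makes the Perturbed Preference Perceptron $C$-stable and keeps its average affirmativeness at most $\Delta\ge0$ in every environment. Then $(1+C)^2(1+\Delta)^3=\Omega(T)$.*

### 7.2. Is It Enough to Redeploy Rarely?

The simplest way to limit churn is to replace the whole policy only a few times. This is much less effective than running a pilot.

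**Proposition 6.** *A learner that never changes its policy more than $B$ times has residual at least $1/(1600(B+1))$, even for i.i.d. contexts and stationary users.*

### 7.3. What if Users Change over Time?

A pilot is useful because its users respond as later users will. Now let the law of $\bar y_t$ also depend on $t$ and on the history, and require stability and (2) in all such environments.

**Proposition 7.** *For i.i.d. contexts, users who may change over time, and slacks of either sign, the least residual of a $C$-stable learner is $\Theta\big(T^{-1/2}+1/(1+C)\big)$ for every $C\ge0$.*

## 8. Conclusions

For i.i.d. contexts, stationary users and churn budgets of at least $2\log_2T$, we determined the dimension-free trade-off between stability and regret up to constant factors. Staged learning on a pilot share attains it, and no perturbation strategy can improve it.

Like earlier bounds, our general upper bound retains the slack term, so it does not remove bias from the feedback. The lower bound uses many objects and unrestricted improvements. The trade-off remains open for small object sets, for feedback limited to adjacent swaps, and for sublogarithmic budgets.

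---

# Supplementary Material

## A. Proof of Theorem 2

For a policy $\pi$, let $r(\pi)\in[0,2]$ be its expected regret in one round. Let $g(\pi)\le2$ be its expected *gain* $U(x,\bar y)-U(x,y)$. Both are linear under mixing. Summing (1) gives

$$\alpha T\,\mathbf E[REG_T]\le\sum_t\xi_t+\Gamma,\qquad\text{where }\Gamma=\sum_t\mathbf E\,g(\pi_t).\tag{3}$$

Write $T_j=m2^j$. Since $m(2^J-1)<T$, we have $2^J\le T$ and $T_J\le2T$.

**Churn.** A new epoch costs at most $1$, and a new stage within epoch $j$ costs at most $\rho_j$. Therefore

$$CH_T\le J+m\sum_j\rho_j\le\log_2T+\frac C8\sum_{i\ge0}2^{-i/2}\le C.$$

**Lemma 8.** *Let $\nu^{(t)}$ be the pilot policy in round $t$. Over any initial segment of epoch $j$,*

$$\sum_t\mathbf E\,g(\nu^{(t)})\le b_j:=2\sqrt{T_j/\rho_j}+2^j\,\mathbf E\,r(\mu_j).$$

*Proof.* By the choice of $\hat y_t$, an update has nonpositive inner product with $w$, so it increases $\|w\|^2$ by at most $4$. At the end of the segment we thus have $\mathbf E\|w\|^2\le4\rho_jT_j$, and hence $\mathbf E[w_*^\top w]\le2\sqrt{\rho_jT_j}$.

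Let $w_t$ be the vector recorded in round $t$. Given the past, the expected increase of $w_*^\top w$ in that round is $\rho_j\big(g(\nu^{(t)})-r(\nu^{(t)})+r(w_t)\big)$. It follows that

$$\sum_t\mathbf E\,g(\nu^{(t)})\le2\sqrt{T_j/\rho_j}+\mathbf E\sum_t\big(r(\nu^{(t)})-r(w_t)\big).$$

Suppose the segment ends in stage $k$. Then $\sum_tr(\nu^{(t)})\le2^j\sum_{i=1}^kr(\nu_i)$. The first $k-1$ stages are complete, so $\sum_tr(w_t)\ge2^j\sum_{i=2}^kr(\nu_i)$. The difference is at most $2^jr(\nu_1)=2^jr(\mu_j)$. ∎

**Total gain.** Applied to a complete epoch, Lemma 8 gives

$$\mathbf E\,g(\mu_{j+1})\le b_j/T_j.\tag{4}$$

The pilot traffic of epoch $j$ contributes at most $b_j$ to $\Gamma$. The other traffic contributes at most $2m$ in epoch $0$. By (4), it contributes at most $2b_{j-1}$ in epoch $j\ge1$. Hence

$$\Gamma\le2m+3\sum_{j=0}^Jb_j.\tag{5}$$

With $i=J-j$, we have $T_j\le2T\,2^{-i}$ and $1/\rho_j\le1+(8m/C)2^{i/2}$. Therefore

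$$a:=\sum_j2\sqrt{T_j/\rho_j}\le\sum_{i\ge0}\Big(2\sqrt{2T}\,2^{-i/2}+8\sqrt{mT/C}\,2^{-i/4}\Big)\le10\sqrt T+51\sqrt{mT/C}.$$

Since $r\le2$, we get $\sum_jb_j\le a+2^{J+2}\le a+8T/m$. Together with (3), (5) and $m\le\sqrt T$, this proves the first bound.

For an $\alpha$-informative user, $g(\pi)\ge\alpha r(\pi)$ for every $\pi$. If $m\ge4/\alpha$, then (4) gives

$$2^{j+1}\,\mathbf E\,r(\mu_{j+1})\le\frac{2b_j}{\alpha m}\le\frac{b_j}2.$$

Thus $\sum_jb_j\le a+2+\frac12\sum_jb_j$, so $\sum_jb_j\le2a+4$. By (5), $\Gamma\le74\sqrt T+306\sqrt{mT/C}$, which proves the second bound. ∎

## B. Proof of Theorem 3

### B.1. The Environment

Set

$$m=\max\Big\{1,\Big\lfloor\frac1{4\alpha}\Big\rfloor\Big\},\qquad K=2m,\qquad s=\left\lceil\min\Big\{\frac{2T}{m^2},\frac{16(1+C)T}{m^3}\Big\}\right\rceil.$$

Note that $m\ge1/(8\alpha)$. The *levels* are the integers $m+1,\dots,K$. We let an integer $N$ tend to infinity with all other parameters fixed. Every $o(1)$ below refers to this limit and is uniform over learners.

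**Contexts.** Let $M=\lceil e^{N/2}\rceil$ and $\mathcal Y=\{1,\dots,M\}$. A context is $x=(h,z_1,\dots,z_M)$. Its *type* $h$ is uniform on $\{1,\dots,s\}$, and the $z_y$ are independent $\mathcal N(0,I_N)$ vectors.

Call $x$ *regular* if $\|z_y\|\le3\sqrt N$ for all $y$. For regular $x$, the vector $\phi(x,y)\in\mathbf R^{sN}$ equals $z_y/(3\sqrt N)$ in block $h$ and zero elsewhere. For other $x$, set $\phi(x,y)=0$.

**Utility.** Draw independent hidden vectors $e^h_i\sim\mathcal N(0,I_N)$ for $h\le s$ and $i\le K$. Put

$$S^h_k=e^h_1+\dots+e^h_k,\qquad v^h_k=\frac{S^h_k}{\sqrt k},\qquad S=(S^1_K,\dots,S^s_K),\qquad w_*=\frac{S}{\max\{\|S\|,2\sqrt{sKN}\}}.$$

Define the *score* $\sigma(x,y)=\langle S^h_K,z_y\rangle/N$. If $x$ is regular and $\|S\|\le2\sqrt{sKN}$, then

$$U(x,y)=\frac{\sigma(x,y)}{6\sqrt{sK}}.\tag{6}$$

**User.** Let $f_k(x)=\arg\max_y\langle v^h_k,z_y\rangle$, so that $f_K(x)$ is optimal. The *level* of $(x,y)$ is the least level $k$ with $\sigma(x,y)\le\sqrt{k-1/4}$, or $K$ if there is none.

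Shown an object of level $k$, the user returns $f_k(x)$, unless that answer would violate $\alpha$-informativeness. In that case she returns $f_K(x)$. For every value of the hidden vectors, this user is deterministic, stationary and $\alpha$-informative.

From now on, probabilities include the draw of the hidden vectors. Let $h_t$ and $k_t$ be the type and level of round $t$.

### B.2. Typical Behavior

**Lemma 9.** *For every sufficiently small fixed $\eta>0$, the following event $\mathcal E$ has probability $1-o(1)$.*

1. *$\|S\|\le2\sqrt{sKN}$, and all $T$ contexts are regular.*
2. *For each of these contexts $x=(h,z_1,\dots,z_M)$ and each level $k$,*
$$|\sigma(x,f_k(x))-\sqrt k|\le\eta,\qquad\langle v^h_k,z_{f_k(x)}\rangle-\tfrac12\|v^h_k\|^2\ge(\tfrac12-\eta)N.$$

*On $\mathcal E$, we have $\bar y_t=f_{k_t}(x_t)$ for all $t$.*

*Proof.* We have $\|S\|^2/(sKN)\to1$ in probability. By Gaussian concentration, a context is irregular with probability at most $Me^{-2N}$. This gives item 1.

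Fix $h$ and $k$, and write $v=v^h_k$. Then $\|v\|^2/N\to1$ in probability. Given $v$, the numbers $\langle v,z_y\rangle/\|v\|$ are $M$ independent standard Gaussians. Their maximum divided by $\sqrt{2\ln M}$ tends to $1$ in probability, and $2\ln M\sim N$. Hence $\langle v,z_{f_k(x)}\rangle/N\to1$.

Next, $S^h_K=\sqrt k\,v+(S^h_K-S^h_k)$, and the second term is independent of $(v,x)$. For regular $x$, its contribution to $\sigma(x,f_k(x))$ is a centered Gaussian of variance at most $9K/N$. A union bound over rounds and levels gives item 2.

For the last claim, only $k=k_t<K$ needs checking. In this case $m\ge2$, so $\alpha\le1/(4m)$. Put $\sigma_0=\sqrt{k-1/4}$. Then

$$\frac{\sqrt k-\sigma_0}{\sqrt K-\sigma_0}\ge\frac{k-\sigma_0^2}{K-\sigma_0^2}\ge\frac1{4m-3}>\alpha.$$

The presented score is at most $\sigma_0$. So on $\mathcal E$, the score gain of $f_k(x_t)$ minus $\alpha$ times the score regret is at least

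$$(\sqrt k-\sigma_0)-\alpha(\sqrt K-\sigma_0)-2\eta.$$

This is positive for small $\eta$. ∎

### B.3. Levels Cannot Be Skipped

Each type has a *frontier*, initially $m+1$. A round is a *hit* if its level equals the current frontier of its type. After $m$ hits at one level, that frontier *advances* by one. Let $L_t\le K+1$ be the frontier of type $h_t$ at the start of round $t$.

**Lemma 10.** *With probability $1-o(1)$, every round with $L_t\le K$ satisfies $\sigma(x_t,y_t)\le\sqrt{L_t-1/4}$.*

*Proof.* Condition on all types, all seeds and the learner's internal randomness. Fix $t$. We bound the probability that $\mathcal E$ holds and the claim first fails in round $t$. On this event, $k_\tau\le L_\tau$ for all $\tau<t$.

*Step 1: fix the feedback.* A *script* is a deterministic sequence $(k_\tau,\bar y_\tau)_{\tau<t}$. It determines $L_1,\dots,L_t$. Consider only scripts with $k_\tau\le L_\tau$ for all $\tau<t$ and with $L:=L_t\le K$. There are at most $(mM)^{t-1}$ of them. In such a script, no earlier round of type $h_t$ has level above $L$. The number $n$ of earlier rounds of that type with level exactly $L$ is at most $m-1$, since each of them was a hit.

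Fix a script. Let $y$ be the object the learner presents in round $t$ when given the contexts and the scripted feedback. It is a function of $x_1,\dots,x_t$ alone. Let $\mathcal B$ be the event that $x_t$ is regular and $\sigma(x_t,y)>\sqrt{L-1/4}$.

*Step 2: change the measure.* Write $v_\tau=v^{h_\tau}_{k_\tau}$, and let $\bar z_\tau$ be the vector with index $\bar y_\tau$ in $x_\tau$. Define

$$\Lambda=\prod_{\tau<t}\exp\Big(\langle v_\tau,\bar z_\tau\rangle-\tfrac12\|v_\tau\|^2\Big).$$

Let $\mathbf Q$ be the probability measure with density $\Lambda$ relative to the true law of the hidden vectors and contexts. Under $\mathbf Q$, the hidden vectors keep their law, and each $\bar z_\tau$ equals $v_\tau$ plus independent standard Gaussian noise. All other vectors in the contexts, including all those in $x_t$, remain independent standard Gaussians.

*Step 3: bound $\mathbf Q(\mathcal B)$.* Drop the superscript $h_t$. Let $\mathcal F$ be generated by $x_1,\dots,x_{t-1}$, the hidden vectors of the other types, and $e_1,\dots,e_{L-1}$. Under $\mathbf Q$, the only information in $\mathcal F$ about $e_L,\dots,e_K$ consists of $n$ observations of $e_L/\sqrt L$ with standard Gaussian noise.

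Gaussian conditioning gives $S_K=A+Z$, where $A=\mathbf E_{\mathbf Q}[S_K\mid\mathcal F]$ and

$$A\sim\mathcal N(0,VI_N),\qquad Z\sim\mathcal N(0,(K-V)I_N),\qquad V=L-1+\frac n{n+L}\le L-\frac12.$$

Here $A$ is independent of $x_t$, and $Z$ is independent of $(\mathcal F,x_t)$.

Choose $\delta\in(0,1)$, depending only on $K$, so that $(1+\delta)^2\sqrt{k-1/2}+\delta\le\sqrt{k-1/4}$ for every level $k$. Let $z_1,\dots,z_M$ be the vectors of $x_t$. Gaussian tail bounds give

$$\mathbf Q\big(\|A\|>(1+\delta)\sqrt{VN}\big)\le e^{-\delta^2N/2},$$

$$\mathbf Q\big(\max_i\langle A,z_i\rangle>(1+\delta)\sqrt N\,\|A\|\big)\le Me^{-(1+\delta)^2N/2}\le2e^{-\delta N},$$

$$\mathbf Q\big(x_t\text{ is regular and }\langle Z,z_y\rangle>\delta N\big)\le e^{-\delta^2N/(18K)}.$$

If $x_t$ is regular and none of these events occurs, then $\sigma(x_t,y)\le(1+\delta)^2\sqrt V+\delta\le\sqrt{L-1/4}$. Thus $\mathbf Q(\mathcal B)\le4e^{-\kappa N}$, where $\kappa=\delta^2/(18K)$.

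*Step 4: transfer the bound.* Suppose $\mathcal E$ holds and the first failure is in round $t$. For the script that actually occurred, $\mathcal B$ holds, and Lemma 9 gives

$$\Lambda\ge\lambda:=e^{(t-1)(1/2-\eta)N}.$$

For each fixed script, $\Pr(\mathcal B\cap\{\Lambda\ge\lambda\})\le\mathbf Q(\mathcal B)/\lambda$. Summing over scripts and using $M\le2e^{N/2}$, the probability in question is at most

$$(mM)^{t-1}\cdot\frac{4e^{-\kappa N}}{\lambda}\le4(2m)^Te^{(\eta T-\kappa)N}.$$

This is $o(1)$ for $\eta\le\kappa/(2T)$. Summing over $t$ and adding $\Pr(\mathcal E^c)$ completes the proof. ∎

### B.4. Advancing Costs Churn

**Lemma 11.** *Let $D$ be the total number of advances over all types. For a $C$-stable learner, $\mathbf E[D]\le sm/2$.*

*Proof.* Let $p_t(h,k)$ be the probability, over a fresh $(x,u)$, that $x$ has type $h$ and $(x,\pi_t(x,u))$ has level $k$. This is a probability distribution on pairs $(h,k)$, determined by the hidden vectors and the past. The total variation distance between $p_t$ and $p_{t+1}$ is at most $\Pr_{x,u}[\pi_{t+1}(x,u)\ne\pi_t(x,u)]$. Therefore

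$$\sum_{h,k}\max_tp_t(h,k)\le1+\sum_{t<T}\sum_{h,k}\big(p_{t+1}(h,k)-p_t(h,k)\big)_+\le1+CH_T.$$

Fix $q>0$. Call $(h,k)$ *heavy* if $\max_tp_t(h,k)>q$. There are at most $(1+CH_T)/q$ heavy pairs, and each accounts for at most one advance.

Call a hit in round $t$ *light* if $p_t(h_t,k_t)\le q$. Each type has only one frontier. So given the hidden vectors and the past, a light hit has probability at most $sq$. An advance from a pair that is not heavy takes $m$ light hits. Hence

$$\mathbf E[D]\le\frac{1+C}q+\frac{sqT}m.$$

Optimizing $q$ gives $\mathbf E[D]\le2\sqrt{s(1+C)T/m}$. We also have $D\le T/m$. By the choice of $s$, at least one of these two bounds is at most $sm/2$. ∎

### B.5. The Regret

Suppose the events of Lemmas 9 and 10 hold. If $L_t\le K$, the score regret in round $t$ is at least

$$\sqrt K-\eta-\sqrt{L_t-1/4}\ \ge\ \frac{K-L_t+1/4}{2\sqrt K}-\eta\ \ge\ \frac{K+1-L_t}{8\sqrt K}-\eta.$$

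The last expression is also a lower bound when $L_t=K+1$, since regret is nonnegative. By (6), the utility regret is at least $(K+1-L_t)/(96m\sqrt s)-\eta$.

Now $K+1-L_t$ equals $m$ minus the number of earlier advances of type $h_t$. The type $h_t$ is uniform and independent of the past, so $\mathbf E[K+1-L_t]\ge m-\mathbf E[D]/s$. Therefore

$$\mathbf E[REG_T]\ge\frac{1-\mathbf E[D]/(sm)}{96\sqrt s}-\eta-o(1).\tag{7}$$

By Lemma 11, this is at least $1/(200\sqrt s)$ for small $\eta$ and large $N$. Some fixed value of the hidden vectors attains the same bound. Finally, $m\ge1/(8\alpha)$ gives

$$s\le1+8192\min\{\alpha^2T,\ \alpha^3(1+C)T\},$$

which proves Theorem 3. ∎

## C. Remaining Proofs

**Proof of Corollary 4.** Apply Theorem 3 with $\alpha=\max\{T^{-1/2},((1+C)T)^{-1/3}\}$. The regret is at least $c$ and the slack is zero. By (2), for every $C\ge0$ the residual of a $C$-stable learner satisfies

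$$\varepsilon\ge c\max\{T^{-1/2},((1+C)T)^{-1/3}\}.\tag{8}$$

Theorem 2 with $m=\lfloor\min\{\sqrt T,(CT)^{1/3}\}\rfloor$ matches this bound, which proves (a).

For (b), the lower bound is Theorem 3. If $\lceil4/\alpha\rceil\le\sqrt T$, the upper bound is Theorem 2 with $m=\lceil4/\alpha\rceil$. Otherwise $1/(\alpha\sqrt T)>1/5$, and any fixed policy suffices because its regret is at most $2$. ∎

**Proof of Corollary 5.** Theorem 1 and (8) give $\sqrt{(4+2\Delta)/T}\ge c((1+C)T)^{-1/3}$. Raise both sides to the sixth power and rearrange. ∎

**Proof of Proposition 6.** Use the environment of Section B with $\alpha=1/(8(B+1))$, so that $m=2(B+1)$, but take $s=1$. Lemmas 9 and 10 and inequality (7) hold for every $s$ and every learner.

Fix $\tau\le t$. The pair $(x_t,u_t)$ is independent of $\pi_\tau$, $L_\tau$ and the hidden vectors, just as $(x_\tau,u_\tau)$ is. So Lemma 10 and a union bound show the following with probability $1-o(1)$: for all $\tau\le t$, the pair $(x_t,\pi_\tau(x_t,u_t))$ has level at most $L_\tau$.

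On this event, the frontier advances at most once while a policy remains unchanged. Hence $\mathbf E[D]\le B+1+o(1)=m/2+o(1)$. By (7), the regret is at least $1/200$ in some environment with zero slack. The residual is therefore at least $\alpha/200$. ∎

**Proof of Proposition 7.** For the upper bound, run a single epoch of Algorithm 1 with pilot share $1$, using $m=\lfloor C\rfloor+1$ stages of length $\lceil T/m\rceil$. The churn is at most $m-1\le C$. The proof of Lemma 8 applies with $g(\nu^{(t)})$ replaced by the expected gain in round $t$ given the past, and it does not use stationarity. The total expected gain is thus at most $2\sqrt T+2\lceil T/m\rceil$, and summing (1) gives the bound.

For the lower bound, let a $C$-stable learner have residual $\varepsilon$, which is positive by (8). Taking equality in (1) shows that its total expected gain is at most $\varepsilon T$ in every environment.

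Use a single context, $\mathcal Y=\{0,1\}$ and $\phi(x,y)=y$. Both $w_*=1$ and $w_*=-1$ are allowed, and a user may switch to returning $\bar y_t=y_t$ after any round $n$. So for every user and every $n\le T$,

$$\Big|\sum_{t\le n}\mathbf E[\bar y_t-y_t]\Big|\le\varepsilon T.$$

Let the user return $1$ and $0$ in alternating blocks of length $\ell=\lceil8\varepsilon T\rceil$. Over a complete block, the sum of $\mathbf E[\bar y_t-y_t]$ has absolute value at most $2\varepsilon T\le\ell/4$. Each complete block therefore contains a round in which $\mathbf E[y_t]$ is within $1/4$ of that block's value. It follows that

$$C\ge\sum_{t<T}\big|\mathbf E[y_{t+1}]-\mathbf E[y_t]\big|\ge\frac{\lfloor T/\ell\rfloor-1}2.$$

Rearranging gives $\varepsilon\ge\frac1{16(1+C)}-\frac1{8T}$. Combined with $\varepsilon\ge cT^{-1/2}$ from (8), this proves the lower bound. ∎
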